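\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{mathtools,amssymb,algorithm,algpseudocode}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\LOCAL}{$\mathcal{LOCAL}$}
\newcommand{\CONGEST}{$\mathcal{CONGEST}$}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent{\bf #1:~}}

\begin{document}
\title{Deterministic Distributed $1/2$-Approximation of Max-Cut Takes $\Theta(\Delta/\log\Delta+\log^*n)$ Rounds in Low-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A random cut is a $1/2$-approximation for Max-Cut in expectation, and takes no communication. Censor-Hillel, Levy and Shachnai asked how many rounds a \emph{deterministic} distributed algorithm needs for the same ratio. The known bounds were $\Omega(\log^*n)$ and, up to logarithmic factors in the maximum degree $\Delta$, $O(\Delta+\log^*n)$.

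We show that for unweighted graphs with $2\le\Delta\le\ln\ln n$, the answer in the \LOCAL{} model is $\Theta(\Delta/\log\Delta+\log^*n)$. In the same range, a $(1/2-\eps)$-approximation takes $\Theta(\min\{1/\eps,\Delta/\log\Delta\}+\log^*n)$ rounds for every $0\le\eps\le1/4$. The upper bounds hold for all $\Delta$. With no bound on the degree, the ratio $1/2$ requires $\Omega(\log\log n/\log\log\log n)$ rounds. The lower bound uses Kakutani's theorem to find a distribution of identifiers under which the algorithm's decisions at neighboring vertices are positively correlated.
\end{abstract}

\section{Introduction}
Max-Cut asks for a bipartition of the vertices of a graph that separates the endpoints of as many edges as possible. It is the textbook example of derandomization. Independent coin flips cut half of the edges in expectation, and the method of conditional expectations turns them into a greedy algorithm with the same guarantee.

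In a network, the coin flips are free but the greedy algorithm is not, because neighbors cannot decide simultaneously. Censor-Hillel, Levy and Shachnai~\cite{CLS} schedule the decisions by a $(\Delta+1)$-coloring, and obtain a deterministic $1/2$-approximation in $\tilde O(\Delta+\log^*n)$ rounds. They ask how many rounds this ratio really requires.

Later work showed that the dependence on $\Delta$ disappears if one gives up a little. A $(1/2-\eps)$-approximation can be found in $O(1/\eps^2+\log^*n)$ rounds~\cite{KS}, and even in $O(1/\eps+\log^*n)$ rounds~\cite{GK}. Derandomizing with a small loss in this way is the basic step of \emph{local rounding}, which underlies fast deterministic algorithms for coloring, maximal independent set and set cover~\cite{GK,FGGKR}. However, to the best of our knowledge, the only lower bound is $\Omega(\log^*n)$~\cite{BE}. Two questions thus remained open. Can one derandomize a random cut \emph{without} loss in $O(\log^*n)$ rounds? If not, how many rounds does a loss of $\eps$ cost?

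We show that the first answer is negative, and give matching bounds for the second question when $\Delta\le\ln\ln n$.

\subsection{The Challenge}
Hardness cannot come from a random instance with independent identifiers. These can serve as random bits, and on $\Delta$-regular triangle-free graphs one randomized round already cuts a $1/2+\Omega(1/\sqrt\Delta)$ fraction of the edges~\cite{HRSS}. The instance must therefore be tailored to the algorithm. But the algorithm sees the instance, and may react to whatever bias we plant in it.

Nor is it enough to exhibit one bad neighborhood, as one does for locally checkable problems. The size of a cut is an average, so the algorithm has to lose throughout a finite graph in which no identifier is repeated.

On the algorithmic side, a greedy schedule needs one round per color, and graphs of degree $\Delta$ may need $\Delta+1$ colors.

\subsection{Our Contribution}
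Our main result (Theorem~\ref{thm:lower}) is that if $T+1\le c\min\{\Delta,\ln\ln n\}/\ln\Delta$, for a small constant $c$, then every deterministic $T$-round algorithm has approximation ratio at most
$$\frac12-\frac1{1000(T+1)},$$
even on bipartite graphs. In this range, the $1/\eps$ cost of the basic step of local rounding is therefore unavoidable. For $\Delta\le\ln\ln n$, the algorithm of~\cite{CLS} is optimal up to polylogarithmic factors in $\Delta$.

The proof views the output of a vertex as a martingale, indexed by the radius that the vertex has seen. The martingale must travel a total distance of about $1$ in $T$ steps. We correlate the simultaneous steps of neighbors, which costs the algorithm $\Omega(1/T)$. We also make the steps of the neighbors of each vertex nearly cancel, so that reacting to them gains little. The martingale depends on the distribution that we are constructing, and a \emph{fixed point} resolves this circularity. The algorithm can still try to make neighbors move at different times. An entropy argument shows that this fails until $T$ is of order $\Delta/\log\Delta$.

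Our second result (Theorem~\ref{thm:upper}) shows that this logarithm is real: a \emph{coloring-based} \LOCAL{} algorithm finds a $1/2$-approximation in $O(\Delta/\log\Delta+\log^*n)$ rounds on every unweighted graph. Triangles lower the optimum, so their edges need little care. Without them, almost all vertices can be colored with $O(\Delta/\log\Delta)$ colors. Table~\ref{tab} lists the bounds.

\begin{table}
\caption{Deterministic distributed approximation of unweighted Max-Cut.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}\hline
Ratio & Rounds & Model & \\\hline
$1/2$ & $\tilde O(\Delta+\log^*n)$ & \CONGEST & \cite{CLS}\\
$1/2-\eps$ & $O(1/\eps+\log^*n)$ & \CONGEST & \cite{GK}\\
any constant & $\Omega(\log^*n)$ & \LOCAL & \cite{BE}\\
$1/2$ & $O(\Delta/\log\Delta+\log^*n)$ & \LOCAL & new\\
$1/2-\eps$ & $\Omega(\min\{1/\eps,\ \Delta/\log\Delta,\ \log\log n/\log\Delta\})$ & \LOCAL & new\\\hline
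\end{tabular}
\end{table}

We do not determine the complexity for larger degrees. In terms of $n$ alone, it lies between our $\Omega(\log\log n/\log\log\log n)$ and the polylogarithmic bound that follows from network decomposition~\cite{RG}.

\subsection{Background and Related Work}
A cut is \emph{locally optimal} if every vertex has at least half of its edges cut. Finding one requires $\Omega(\min\{\Delta,\sqrt n\})$ rounds, even with randomness~\cite{potential}. This does not carry over to the approximation problem, which is trivial with randomness. Deterministic and randomized local optimization have been classified on directed cycles~\cite{cycles}. A superconstant lower bound in terms of $\Delta$ was recently proved for $O(\Delta)$-coloring~\cite{coloring}.

Several of our ingredients are known. Alternating between the views of vertices and of edges comes from round elimination~\cite{BFH}. Our couplings use pairwise rounding, as in pivotal sampling~\cite{DT} and pipage rounding~\cite{AS}, and the duality between H\"older-type and entropy inequalities~\cite{CC}. Lemma~\ref{lem:avoid} is in the spirit of the edge--vertex entropy inequalities for factors of i.i.d.~\cite{BS}. We obtain a finite graph from a colored configuration model~\cite{BC}, and use the locality of random orders~\cite{NO}. The weight process in Lemma~\ref{lem:is} follows Johansson's entropy method~\cite{Joh}, in a sequential form close to that of Martinsson and Steiner~\cite{MS,Mar}.

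\section{Preliminaries}
Let $G$ be a simple unweighted graph with $n$ vertices, $m$ edges and maximum degree at most $\Delta$. It need not be connected. A cut is an assignment of signs $x_v\in\{\pm1\}$, and its size is $\frac12(m-\sum_{uv\in E}x_ux_v)$. We denote the largest size by $\mathit{OPT}$.

\myparagraph{Model} Vertices know $n$ and $\Delta$, have distinct $O(\log n)$-bit identifiers, and number their incident edges by \emph{ports}. In each round they exchange messages with their neighbors. Messages are unbounded in the \LOCAL{} model and have $O(\log n)$ bits in the \CONGEST{} model. After $T$ rounds, the output of a vertex is a function of its radius-$T$ neighborhood.

\myparagraph{Tools} Our algorithm uses three deterministic procedures. Each takes a graph $H$ of maximum degree at most $D$ with a proper $q$-coloring.
\begin{enumerate}
\item[(T1)] A proper $O(D^2)$-coloring can be found in $O(\log^*q)$ rounds~\cite{Lin}.
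\item[(T2)] Given nonnegative edge weights, an integer $C\ge1$ and $\delta>0$, one can find in $O(C/\delta+\log^*q)$ rounds a $C$-coloring whose monochromatic edges carry at most a $(1+\delta)/C$ fraction of the weight~\cite[Lemma 2.3]{GK}.
\item[(T3)] An independent set of size at least $|V(H)|/(2D+2)$ can be found in $O(\log^2D+\log^*q)$ rounds~\cite[Theorem 1.3]{FGGKR}.
\end{enumerate}
We also use Kakutani's theorem: a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and closed graph, has a fixed point.

Let $\psi(y)=y\ln y$, and for a random variable $g\ge0$ let $\Ent(g)=\E\psi(g)-\psi(\E g)$.

\section{A Fixed-Point-Based Lower Bound}
Throughout this section, $\Delta=2k$ is even and sufficiently large, and $R=T+1$. We first defeat the algorithm on a randomly labeled tree, and then pass to a finite graph.

\subsection{Balanced Couplings}
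We need to couple $k$ random variables so that a given sum is almost constant, while they remain nearly independent in other respects.

Let $p_1,\dots,p_k$ be positive distributions on finite sets, and let $f_1,\dots,f_k$ map these sets to $[-1,1]$. A law $\nu$ of $(Y_1,\dots,Y_k)$ with marginals $p_i$ is \emph{balanced} for $f_1,\dots,f_k$ if:
\begin{enumerate}
\item[(B1)] $\Delta^{-2}\le\nu(y)/\prod_ip_i(y_i)\le\Delta^\Delta$ for all $y$;
\item[(B2)] $\E\prod_ig_i(Y_i)\le\prod_i(\E g_i(Y_i)^2)^{1/2}$ for all nonnegative functions $g_i$;
\item[(B3)] the sum $S=\sum_i(f_i(Y_i)-\E f_i(Y_i))$ satisfies $\E\max\{|S|-2,0\}\le2/\Delta$.
\end{enumerate}
The balanced laws form a convex set.

\begin{lemma}\label{lem:bal}
A balanced law always exists.
\end{lemma}
\begin{proof}
Let $J=\Delta^2$. Sort the domain of $p_i$ by the value of $f_i$ and cut it into $J$ consecutive pieces of mass $1/J$, splitting atoms if necessary. This gives $p_i=\frac1J\sum_jp_{ij}$, where the ranges of $f_i$ on the pieces have total length at most $2$. Let $m_{ij}$ be the mean of $f_i$ under $p_{ij}$.

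We maintain distributions $q_1,\dots,q_k$ on $[J]$, initially uniform. While two of them are not point masses, choose two support points in each of the two. Shifting mass within these two pairs gives a two-dimensional space of changes, so some nonzero change preserves $\sum_{i,j}q_i(j)m_{ij}$. Follow it in both directions until a support shrinks. Jump to one of the two endpoints, with probabilities that make the expected change zero. When this process ends, at most one $q_i$ is not a point mass. Now draw $j_i\sim q_i$ and $Y_i\sim p_{ij_i}$, independently over $i$. Call the resulting law $\nu_0$.

Each $q_i$ is a martingale, so $\nu_0$ has marginals $p_i$. Since $p_{ij}\le Jp_i$, we have $\nu_0\le J^k\prod_ip_i=\Delta^\Delta\prod_ip_i$.

The quantity $\prod_i(\sum_jq_i(j)\,\E_{p_{ij}}g_i^2)^{1/2}$ is a supermartingale, because each step changes only two factors and $\sqrt{yz}$ is concave. It starts at the right side of (B2). At the end it is at least the conditional expectation of $\prod_ig_i(Y_i)$. Hence $\nu_0$ satisfies (B2).

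Finally, $|\sum_i(m_{ij_i}-\E f_i)|\le2$ always, and $\E|f_i(Y_i)-m_{ij_i}|\le2/J$. So the expectation in (B3) is at most $1/\Delta$ under $\nu_0$. The product law satisfies (B2) and has $|S|\le\Delta$. Thus $(1-\Delta^{-2})\nu_0+\Delta^{-2}\prod_ip_i$ is balanced.\qed
\end{proof}

\begin{lemma}\label{lem:ent}
Under a balanced law, every function $g$ of $(Y_1,\dots,Y_k)$ satisfies $\sum_i\Var(\E[g|Y_i])\le2\Var(g)$. If $g\ge0$, then also $\sum_i\Ent(\E[g|Y_i])\le2\Ent(g)$.
\end{lemma}
\begin{proof}
For the second claim assume $\E g=1$, and let $h=\prod_i\E[g|Y_i]^{1/2}$. By (B2), $\E h\le1$, so Jensen's inequality gives $\E[g\ln(h/g)]\le0$. Hence $\Ent(g)\ge\E[g\ln h]=\frac12\sum_i\Ent(\E[g|Y_i])$. For the first claim, apply this to $1+\delta g$ and let $\delta\to0$.\qed
\end{proof}

\subsection{The Hard Distribution}
Consider the $\Delta$-regular tree with root $o$, whose edges are properly colored by the ports $1,\dots,\Delta$. Let $o_i$ be the neighbor of $o$ through port $i$. Let $B_t(v)$ be the ball of radius $t$ around $v$, and write $B_t=B_t(o)$. Put $E_t^i=B_t\cup B_t(o_i)$ and $E_{-1}^i=\emptyset$. Note that $E_{t-1}^i=B_t\cap B_t(o_i)$.

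Vertices carry labels from $[N]$. The algorithm is an arbitrary function $x:[N]^{B_T}\to\{\pm1\}$.

The \emph{$i$-flip} is the color-preserving automorphism that exchanges $o$ and $o_i$. It maps $E_t^i$ to itself. If $f$ depends on the labels in $E^i_t$, then $\bar f^{\,i}$, or simply $\bar f$, denotes its value after the flip. For example, $\bar x^{\,i}$ is the output of $o_i$.

Let $X_t^i$ be the labels on $B_t\setminus E_{t-1}^i$, and let $Y_t^i$ be the labels on $E_t^i\setminus B_t$. The flip exchanges the two. One can think of $Y_t^i$ as what $o$ learns through port $i$ in round $t+1$.

Split the ports into sets $P_1,P_2$ of size $k$. Let $\F_t$, $\G_t^i$ and $\HH_t^a$ be the $\sigma$-fields generated by the labels on $B_t$, on $E_t^i$, and on $\bigcup_{i\in P_a}E_t^i$, respectively. They are trivial for $t=-1$. For $i\in P_a$ we have
$$\F_t\subseteq\G_t^i\subseteq\HH_t^a\subseteq\F_{t+1}.$$
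Given a distribution on labelings, define $M_t=\E[x|\F_t]$ and $D_t=M_t-M_{t-1}$.

\begin{lemma}\label{lem:fix}
There are a distribution $\mu$ on $[N]^{B_R}$ and $\F_t$-measurable functions $\beta_t^a$ with values in $[-\frac12,\frac12]$, for $0\le t\le T$ and $a=1,2$, such that:
\begin{enumerate}
\item[(P1)] For every $i$, the law of the labels on $E_T^i$ is invariant under the $i$-flip.
\item[(P2)] With $\HH=\HH_{t-1}^a$, we have $\E[\beta_t^a|\HH]=0$ and
$\E[\beta_t^aD_t|\HH]=\frac14\E\big[\,|D_t-\E[D_t|\HH]|\,\big|\,\HH\big]$.
\item[(P3)] For $i\in P_a$, given $\G_{t-1}^i$, the law of $(X_t^i,Y_t^i)$ has density $1+\beta_t^a\bar\beta_t^a$ with respect to the product of its two marginals.
\item[(P4)] Given $\F_t$, the tuples $(Y_t^i)_{i\in P_1}$ and $(Y_t^i)_{i\in P_2}$ are independent, and each is balanced for the functions $\bar M_t^{\,i}$.
\item[(P5)] The density of $\mu$ with respect to the uniform law lies in $[1/K,K]$, where $K=\exp(\Delta^{3R})$.
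\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta_{-1}=1/N$ and $\delta_t=\Delta^{-2}(\delta_{t-1}^2/2)^k$. A \emph{state} specifies two objects for each $0\le t\le T$, each $a$ and each labeling of $B_t$. The first is a number $\sigma_t^a\in[-1,1]$. The second is a distribution $\kappa_t^a$ of $(Y_t^i)_{i\in P_a}$ whose probabilities are all at least $\delta_t$. The states form a compact convex set, which is nonempty because uniform distributions are allowed.

A state defines a distribution $\mu$: label $o$ uniformly, and extend from $B_t$ to $B_{t+1}$ by $\kappa_t^1\otimes\kappa_t^2$. This distribution has full support, so all conditional expectations are continuous in the state. Define
$$\beta_t^a=\tfrac14\big(\sigma_t^a-\E[\sigma_t^a|\HH_{t-1}^a]\big).$$

Fix $t$ and $i\in P_a$. Write a labeling of $B_t$ as $(z,X)$, where $z$ labels $E_{t-1}^i$. Let $\pi_z$ be the conditional law of $X$ given $z$, and let $\bar z$ be the flip of $z$. Identifying the values of $Y_t^i$ and $X_t^i$ by the flip, put
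\begin{equation}\label{eq:p}
p_i(Y)=\pi_{\bar z}(Y)\big(1+\beta_t^a(z,X)\,\beta_t^a(\bar z,Y)\big).
\end{equation}
This is a probability distribution, since $\E[\beta_t^a|\G_{t-1}^i]=0$. Its probabilities are at least $\delta_{t-1}^2/2$.

A \emph{response} to the state is any $(\hat\sigma,\hat\kappa)$ with the following properties, for all $t$, $a$ and labelings of $B_t$:
\begin{itemize}
\item $\hat\sigma_t^a\in[-1,1]$ equals the sign of $D_t-\E[D_t|\HH_{t-1}^a]$ whenever the latter is nonzero;
\item $\hat\kappa_t^a$ has marginals $(p_i)_{i\in P_a}$ and is balanced for the functions $Y\mapsto M_t(\bar z,Y)$.
\end{itemize}
By (B1), responses are states. The set of responses is convex, and is nonempty by Lemma~\ref{lem:bal}. The conditions are closed jointly in the state and the response. By Kakutani's theorem, some state is a response to itself.

For this state, (P2) and (P4) hold by definition. By~\eqref{eq:p}, the law of the labels on $E_t^i$ is
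$$\mu(z)\,\pi_z(X)\,\pi_{\bar z}(Y)\big(1+\beta_t^a(z,X)\beta_t^a(\bar z,Y)\big).$$
This gives (P3), and it gives (P1) by induction on $t$. Finally, suppose the density on $B_t$ lies in $[1/K_t,K_t]$. Then the density of each $p_i$ lies in $[1/(2K_t^2),2K_t^2]$. By (B1) we may take $K_{t+1}=K_t\Delta^{2\Delta}(2K_t^2)^\Delta$, starting from $K_0=1$. This yields (P5).\qed
\end{proof}

From now on, expectations refer to $\mu$. We use two consequences of (P1) freely: $f$ and $\bar f$ have the same law, and flipping commutes with conditioning on $\G_t^i$.

\subsection{Neighbors Cannot Avoid Each Other}
The next lemma is the core of the analysis. Roughly, it says that a locally defined set of density $\theta\gg(\ln\Delta)/\Delta$ contains an $\Omega(\theta^2)$ fraction of the edges. The error term does not depend on $T$.

\begin{lemma}\label{lem:avoid}
Let $-1\le s\le T$, and let $w$ be $\HH_s^a$-measurable with values in $[0,1]$ and mean $\theta$. Put $w_i=\E[w|\G_s^i]$. Then
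$$\frac1k\sum_{i\in P_a}\E[w_i\bar w_i]\ \ge\ \frac{\theta^2}3-\frac{180\,\theta\ln(1/\theta)}\Delta.$$
\end{lemma}
\begin{proof}
We drop the superscript $a$. Let $b_0,\dots,b_s$ be uniform signs, independent of each other and of the labels. They are held fixed in conditional expectations, and flips do not change them. Starting from $g_s=w$, define backwards
$$h_t=\E[g_t|\F_t],\qquad h_{t,i}=\E[g_t|\G_t^i],\qquad g_{t-1}=\E[h_t(1+b_t\beta_t)|\HH_{t-1}].$$
By (P2), all these variables lie in $[0,1]$. Those with index $t$ depend only on the signs $b_{t+1},\dots,b_s$. The variable $h_{-1,i}=g_{-1}$ depends on the signs alone and has mean $\theta$.

Let $\Psi(p,q)=pq(1+p+q)$ and $\Phi_{t,i}=\E\Psi(h_{t,i},\bar h_{t,i})$. Then
\begin{equation}\label{eq:ends}
\Phi_{-1,i}\ge\E g_{-1}^2\ge\theta^2\qquad\text{and}\qquad\Phi_{s,i}\le3\,\E[w_i\bar w_i].
\end{equation}
We claim that for $0\le t\le s$,
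\begin{equation}\label{eq:step}
\Phi_{t,i}\ge\Phi_{t-1,i}-135\,\xi_{t,i},\qquad\text{where }\xi_{t,i}=\E\psi(h_{t,i})-\E\psi(h_t).
\end{equation}

To prove the claim, write $p=h_t$ and $q=\bar h_t$, and condition on $\G_{t-1}^i$ and $b_{t+1},\dots,b_s$. Then $p$ is a function of $X_t^i$, and $q$ is a function of $Y_t^i$. Denote their means by $p_0,q_0$ and their variances by $\Var_0$. We have
$$1+\beta_t\bar\beta_t=\tfrac12\sum_{b=\pm1}(1+b\beta_t)(1+b\bar\beta_t).$$
So by (P3), the joint law is the average of two product laws, one for each $b$. Under the law for $b$, the means $p_b,q_b$ are the values of $h_{t-1,i},\bar h_{t-1,i}$ for $b_t=b$. The mean of $\Psi(p,q)$ under this law is
$$\Psi(p_b,q_b)+p_b\Var_b(q)+q_b\Var_b(p).$$
Now $\Var_b\ge\frac12\Var_0$, because $1+b\beta_t\ge\frac12$. The average of $p_b$ over $b$ is $p_0$. Also, the conditional mean of $p(q-q_0)^2$ is at most $\frac54p_0\Var_0(q)$, by (P3). The same holds with $p$ and $q$ exchanged. Removing the conditioning gives
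\begin{equation}\label{eq:gain}
\E\Psi(p,q)\ge\Phi_{t-1,i}+\tfrac25\,\E\big[p(q-q_0)^2+q(p-p_0)^2\big].
\end{equation}

Next let $r=h_{t,i}-p$, so that $\E[r|\F_t]=0$. On $[0,1]^2$ we have $\Psi_{pp},\Psi_{qq}\ge0$ and $0\le\Psi_{pq}\le5$. Therefore
$$\Psi(p+r,q+\bar r)\ge\Psi(p,q)+\Psi_p(p,q)\,r+\Psi_q(p,q)\,\bar r-5|r\bar r|.$$
Since $\Psi_p(p,q_0)$ is $\F_t$-measurable, $\E[\Psi_p(p,q)r]\ge-5\,\E[|q-q_0||r|]$.

Let $\zeta=\psi(p+r)-\psi(p)-\psi'(p)r$. (If $p=0$ then $r=0$, and we set $\zeta=0$.) Then $\E\zeta=\xi_{t,i}$, and Taylor's theorem gives $\zeta\ge r^2/(2\max\{p,p+r\})$. In particular $r^2\le2\zeta$, so $5\,\E|r\bar r|\le10\,\xi_{t,i}$. Moreover,
$$5|q-q_0||r|\le\tfrac25p(q-q_0)^2+62.5\,\zeta.$$
For $|r|\le p$ this follows from the AM--GM inequality and $r^2/p\le4\zeta$. For $|r|>p$ it follows from $|r|\le4\zeta$. The term with $\bar r$ is symmetric. Adding these estimates to~\eqref{eq:gain} proves~\eqref{eq:step}.

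It remains to sum the errors. By (P4) and Lemma~\ref{lem:ent}, applied conditionally on $\F_t$ and the signs,
$$\sum_{i\in P_a}\xi_{t,i}\le2\big(\E\psi(g_t)-\E\psi(h_t)\big).$$
Jensen's inequality gives $\E\psi(g_{t-1})\le\E[\psi(h_t)(1+b_t\beta_t)]=\E\psi(h_t)$, as $h_t$ does not depend on $b_t$. Hence the sum over $t$ telescopes:
$$\sum_{t,i}\xi_{t,i}\le2\big(\E\psi(w)-\E\psi(g_{-1})\big)\le2\theta\ln(1/\theta).$$
Together with~\eqref{eq:ends} and~\eqref{eq:step}, this proves the lemma.\qed
\end{proof}

\subsection{The Cut on the Tree}
\begin{lemma}\label{lem:tree}
If $R\le c\Delta/\ln\Delta$ for a sufficiently small absolute constant $c$, then
$\frac1\Delta\sum_i\E[x\bar x^{\,i}]\ge\frac1{400R}$.
\end{lemma}
\begin{proof}
We have $x=\E x+\sum_{t=0}^TD_t$. Since $\bar D_t$ is $\F_{t+1}$-measurable, $\E[D_s\bar D_t]=0$ for $s\ge t+2$. By flip invariance,
\begin{equation}\label{eq:exp}
\E[x\bar x]=(\E x)^2+\sum_{t\le T}\E[D_t\bar D_t]+2\sum_{t<T}\E[D_{t+1}\bar D_t].
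\end{equation}

Let $w_t^a=\E[\beta_t^aD_t|\HH_{t-1}^a]$, which lies in $[0,1]$ by (P2). Put
$$\theta_t^a=\E w_t^a,\qquad A=\sum_{t,a}\theta_t^a,\qquad L=\sum_t\E|D_t|.$$
Write $\E_a$ for conditional expectation given $\HH_{t-1}^a$. The independence in (P4) gives $\E_1\E_2D_t=\E[D_t|\F_{t-1}]=0$. Hence $D_t=(D_t-\E_1D_t)+\E_1(D_t-\E_2D_t)$, and (P2) yields $\E|D_t|\le4(\theta_t^1+\theta_t^2)$. Thus
\begin{equation}\label{eq:L}
L\le4A\qquad\text{and}\qquad1=\E|x|\le|\E x|+4A.
\end{equation}

We first bound the last sum in~\eqref{eq:exp}. The difference between $\sum_{i\in P_a}\bar D_t^{\,i}$ and the centered sum $S=\sum_{i\in P_a}(\bar M_t^{\,i}-\E[\bar M_t^{\,i}|\F_t])$ is $\F_t$-measurable. By (B3) and $|D_{t+1}|\le2$,
$$\Big|\sum_{i\in P_a}\E[D_{t+1}\bar D_t^{\,i}]\Big|=|\E[D_{t+1}S]|\le2\,\E|D_{t+1}|+4/\Delta.$$
Averaged over the ports, the last term of~\eqref{eq:exp} is therefore at least $-8L/\Delta-16R/\Delta^2$.

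For the middle sum, let $i\in P_a$, $r_{t,i}=\E[D_t|\G_{t-1}^i]$ and $w_{t,i}=\E[w_t^a|\G_{t-1}^i]$. By (P3),
$$\E[D_t\bar D_t]=\E[r_{t,i}\bar r_{t,i}]+\E[w_{t,i}\bar w_{t,i}].$$
We have $r_{0,i}=0$. For $t\ge1$, Lemma~\ref{lem:ent} applied to both halves of the ports gives $\sum_i\E r_{t,i}^2\le4\,\E D_t^2$. As $\sum_t\E D_t^2\le1$, the $r$-terms contribute at least $-4/\Delta$ on average. To the $w$-terms we apply Lemma~\ref{lem:avoid}, with $\theta\ln(1/\theta)\le\theta\ln\Delta+1/\Delta$ and $\sum_{t,a}(\theta_t^a)^2\ge A^2/(2R)$. They contribute at least
$$\frac{A^2}{12R}-\frac{90A\ln\Delta}\Delta-\frac{180R}{\Delta^2}.$$
Using $L\le4A$ and $R\le\Delta$, and then the AM--GM inequality, we obtain
\begin{align*}
\frac1\Delta\sum_i\E[x\bar x^{\,i}]&\ge(\E x)^2+\frac{A^2}{12R}-\frac{122A\ln\Delta}\Delta-\frac{200}\Delta\\
&\ge(\E x)^2+\frac{A^2}{24R}-\frac{6\cdot122^2c^2+200c}R.
\end{align*}
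By~\eqref{eq:L} and the Cauchy--Schwarz inequality, $(\E x)^2+A^2/(24R)\ge1/(1+384R)$. The lemma follows for small $c$.\qed
\end{proof}

\subsection{From the Tree to a Graph with Unique Identifiers}
Let $d=|B_{2R}|$, so that $K\le\exp(d^2)$. Consider a labeled graph whose edges are properly colored by the ports. We call a vertex $v$ \emph{clean} if following the ports from $v$ defines an injective map of $B_{2R+1}$ into the graph. For $f:[N]^{B_R}\to[-1,1]$, let $f(v)$ be the value of $f$ on the radius-$R$ ball of $v$ if $v$ is clean, and $-1$ otherwise.

\begin{lemma}\label{lem:real}
There is an absolute constant $C$ such that the following holds for $N\ge\exp(d^C)$ and every $f$. Some nonempty simple bipartite graph, with edges properly colored by $[\Delta]$ and with \emph{distinct} labels from $[N]$, has average value of $f(v)$ at least $\E f-O(1/d)$.
\end{lemma}
\begin{proof}
We first build a small graph with the right local statistics but with repeated labels. We then resample the labels, which preserves the statistics and removes the repetitions.

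Let $\omega$ be the density of $\mu$ with respect to the uniform law, and let $\omega_i$ be its marginal density on $E_T^i$. Both lie in $[1/K,K]$. Put $\rho=20Rd$, $B^*=B_{\rho+R+1}$, $s=|B^*|$ and $\gamma=1/(ds)$. For $\ell\in[N]^{B^*}$ define
$$\varphi(\ell)=\prod_{v\in B_{\rho+1}}\omega\big(\ell|_{B_R(v)}\big)\Big/\prod_{uv}\omega_{i(uv)}\big(\ell|_{B_R(u)\cap B_R(v)}\big).$$
The second product is over the edges inside $B_{\rho+1}$, and $i(uv)$ is the port of $uv$. Balls are identified by color-preserving automorphisms, and (P1) makes the edge factors well defined. In breadth-first order, each $v\ne o$ contributes a conditional density $\omega/\omega_i$ for the labels that its ball adds. So $\varphi\le K^{2s}$ is a probability density whose marginal on $B_R$ is $\mu$.

\myparagraph{Sampling few labels} Let $q=\lceil(K/\gamma)^{C_1}\rceil$ for a large constant $C_1$, and let $\alpha:[q]\to[N]$ be a uniformly random map. A \emph{type} is a labeling $y\in[q]^{B_R}$. Call $\alpha$ \emph{good} if the following holds for each $E\in\{\emptyset,E_T^1,\dots,E_T^\Delta\}$ and each $z\in[q]^E$: the average of $\omega(\alpha\circ y)$ over the types extending $z$ is within a factor $1\pm\gamma$ of the marginal density at $\alpha\circ z$.

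Fix $z$ and the values of $\alpha$ on its entries. The mean of this average is within $Kd^2/q$ of the marginal density, and changing any other value of $\alpha$ changes the average by at most $Kd/q$. By McDiarmid's inequality and a union bound, $\alpha$ fails to be good with probability at most
$$2(\Delta+1)q^d\exp\big(-\gamma^2q/(2K^4d^2)\big)\le\gamma K^{-2s}.$$

\myparagraph{Building the graph} On each of two sides, create $\lceil q\,\omega(\alpha\circ y)\rceil\ge s/\gamma$ vertices of each type $y$, and label them $\alpha(y(o))$. There are $\exp(d^{O(1)})$ vertices in total. For each $i$ and each $z\in[q]^{E_T^i}$, take the left vertices whose type extends $z$ and the right vertices whose type extends $\bar z$. Join these two classes by a uniformly random matching of port $i$ that saturates the smaller one.

If $\alpha$ is good, both classes have size $(1\pm O(\gamma))\,q^{1+|B_R|-|E_T^i|}\omega_i(\alpha\circ z)$. Fix a good $\alpha$ and an injective $\lambda\in[q]^{B^*}$. Explore $B_{\rho+1}$ breadth-first from a uniformly random vertex, asking that each step reach a new vertex of the type prescribed by $\lambda$. The starting vertex has the prescribed type $y$ with probability $(1\pm O(\gamma))q^{-|B_R|}\omega(\alpha\circ y)$.

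In each later step, every unseen vertex of the opposite class is the partner with probability at least the reciprocal of the larger class size. At most $s$ vertices have been seen. So the step succeeds with probability at least
$$(1-O(\gamma))\,q^{|E_T^i|-|B_R|}\,\omega(\alpha\circ y)/\omega_i(\alpha\circ z),$$
where $y$ is the prescribed type and $z$ is its restriction to $E^i_T$. The whole exploration thus succeeds with probability at least $(1-O(1/d))\,q^{-s}\varphi(\alpha\circ\lambda)$.

These events are disjoint for different $\lambda$. A $1-O(s^2/q)$ fraction of all $\lambda$ are injective, and for each of these, $\alpha\circ\lambda$ is uniform in $[N]^{B^*}$. The maps $\alpha$ that are not good carry at most $\gamma$ of the $\varphi$-mass, since $\varphi\le K^{2s}$. Hence, up to total variation distance $O(1/d)$, the exploration embeds $B_{\rho+1}$ injectively and finds labels distributed according to $\varphi$. We delete parallel edges, which does not affect such embeddings.

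\myparagraph{Resampling} Under $\varphi$, the conditional law of the label of $v\in B_{\rho-2R}$, given all other labels, is given by one fixed rule applied to $B_{2R}(v)$. At most $2d$ factors of $\varphi$ involve $v$, so this law gives each label probability at most $K^{4d}/N$.

Visit all vertices of the graph once, in a uniformly random order. Resample each clean vertex by this rule, and each other vertex uniformly. The final labels are distinct except with probability $\exp(d^{O(1)})/N\le1/d$, for $C$ large enough.

Now consider an embedded copy of $B_{\rho+1}$. Resampling only the vertices of $B_{\rho-2R}$ preserves $\varphi$. Couple this partial sweep with the full one, using the same order and the same random choices. They can disagree on $B_R$ only if some sequence of vertices leads from $B_R$ to the outside of $B_{\rho-2R}$, in steps of length at most $2R$ and with decreasing visiting times. Such a sequence has at least $6d$ vertices, so it exists with probability at most $d^{6d}/(6d)!\le1/d$.

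Thus the expected average of $f(v)$ is at least $\E f-O(1/d)$. This remains true after conditioning on the labels being distinct, and the lemma follows.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $\Delta\ge2$, $T\ge0$ and $T+1\le c\min\{\Delta,\ln\ln n\}/\ln\Delta$. For every deterministic $T$-round \LOCAL{} algorithm, there is a bipartite $n$-vertex graph with maximum degree at most $\Delta$, identifiers $1,\dots,n$ and $\mathit{OPT}=m>0$, on which the algorithm cuts at most
$$\Big(\frac12-\frac1{1000(T+1)}\Big)m$$
edges.
\end{theorem}
\begin{proof}
For small $c$ the hypothesis forces $\Delta$ to be large. If $\Delta$ is odd, we run the construction with $\Delta-1$. Take $N=n$. Let $x$ be the output of the algorithm on labelings of $B_T$ with distinct labels, and let $x=1$ on the others.

Since $\ln d\le3R\ln\Delta\le3c\ln\ln n$, we have $N\ge\exp(d^C)$. Apply Lemma~\ref{lem:real} to $f=\frac1\Delta\sum_ix\bar x^{\,i}$, and let $n_0\le n$ be the number of vertices obtained. Give the unused identifiers to isolated vertices, and renumber the ports at vertices that miss some port.

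Each of the $n_0$ vertices satisfies $\sum_{u\in N(v)}x_ux_v\ge\Delta f(v)$, with equality if $v$ is clean. By Lemma~\ref{lem:tree} and $d\ge\Delta\ge R/c$,
$$\sum_{uv\in E}x_ux_v\ge\frac{\Delta n_0}2\Big(\frac1{400R}-O(1/d)\Big)\ge\frac{\Delta n_0}{1000R}\ge\frac m{500R}.$$
In particular $m>0$, and the cut has the claimed size.\qed
\end{proof}

Taking $\Delta=\lfloor\ln\ln n\rfloor$ shows that a deterministic $1/2$-approximation on general graphs requires $\Omega(\log\log n/\log\log\log n)$ rounds. Replacing each edge by two opposite arcs gives the same bounds for Max-Dicut, when opposite arcs are allowed.

\section{A Coloring-Based Algorithm}
We now match the lower bound in the \LOCAL{} model. We may assume that $\Delta$ exceeds a large constant, since otherwise the greedy algorithm scheduled by (T1) suffices.

We begin by applying (T1) to $G^4$, in $O(\log^*n)$ rounds. This provides a proper $\Delta^{O(1)}$-coloring of every auxiliary graph below, so later calls to (T1)--(T3) pay only $O(\log^*\Delta)$ for the term $\log^*q$. In this section, $d=\Delta^{1/10}$.

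\subsection{Coloring Most of a Triangle-Free Graph}
\begin{lemma}\label{lem:is}
Let $H$ be a triangle-free subgraph of $G$ with maximum degree at most $D$, where $D\ge4$, and let $p=(\ln D)/(16D)$. Suppose that vertices have weights $w_u\ge0$, and that pairs with a common neighbor have weights $w_{uu'}\ge0$. In $O(D^8+\log^*\Delta)$ rounds one can deterministically find an independent set $I$ with
$$\sum_{u\in I}w_u-\sum_{\{u,u'\}\subseteq I}w_{uu'}\ \ge\ \frac p2\sum_uw_u-\frac p{\sqrt D}\sum_{\{u,u'\}}w_{uu'}.$$
\end{lemma}
\begin{proof}
We describe a random process and then derandomize it. Order the vertices by a proper $O(D^8)$-coloring of $H^4$. Each vertex holds a value $y_u$, initially $p$. Processing $v$ has two possible outcomes, where $y$ is the current value of $y_v$.
\begin{itemize}
\item With probability $y$, set $y_v=1$, and set $y_u=0$ for all unprocessed neighbors $u$.
\item Otherwise set $y_v=0$, and divide $y_u$ by $1-y$ for all unprocessed neighbors $u$.
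\end{itemize}
Afterwards, reset to $0$ every unprocessed value that exceeds $D^{-1/2}$. Unprocessed values thus lie in $\{0\}\cup[p,D^{-1/2}]$, and each $y_u$ is a supermartingale. The vertices that end with value $1$ form an independent set $I$.

Let $\Lambda=\ln(D^{-1/2}/p)$, and note that $\Lambda\ge\frac14\ln D=4pD$. For processed $u$ put $Z_u=y_u$. For unprocessed $u$ put
$$Z_u=y_u\Big(1-\frac1\Lambda\Big(\ln\frac{y_u}p+2\sum_{u'\in N(u)\text{ unprocessed}}y_{u'}\Big)\Big),$$
which is $0$ if $y_u=0$. Initially $Z_u\ge p/2$. We check that $Z_u$ is a submartingale when $v$ is processed, first ignoring resets.
\begin{itemize}
\item If $u=v$, the new mean is $y_u\ge Z_u$.
\item If $u$ is an unprocessed neighbor of $v$, then no other neighbor of $u$ changes, as $H$ is triangle-free. The mean change is $y_u(2y+\ln(1-y))/\Lambda$, which is nonnegative because $y\le1/2$.
\item For any other $u$, the value $y_u$ is unchanged and the mean change is zero.
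\end{itemize}
A vertex that is reset has $Z_u\le0$ just before the reset, so resets can only increase the $Z$'s.

For a weighted pair in which $u$ precedes $u'$, let $Z_{uu'}=y_uD^{-1/2}$ until $u'$ is processed, and $Z_{uu'}=y_uy_{u'}$ afterwards. This is a supermartingale. Hence $\Phi=\sum w_uZ_u-\sum w_{uu'}Z_{uu'}$ is a submartingale. It starts at or above the right side of the claimed inequality and ends at the left side.

Each vertex now chooses an outcome of positive probability that does not decrease $\Phi$. This choice reads the state within distance $3$ and changes it within distance $1$. A whole color class of $H^4$ can therefore act in parallel.\qed
\end{proof}

\begin{lemma}\label{lem:col}
Let $H$ be a triangle-free subgraph of $G$ with $h$ vertices and maximum degree at most $d$. In $O(d^9)$ rounds one can properly color all but $h/d$ of its vertices with $O(d/\log d)$ colors.
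\end{lemma}
\begin{proof}
We work in phases, each of which halves a bound $D$ on the degrees of the remaining graph. Call a remaining vertex \emph{heavy} if it has more than $D/2$ remaining neighbors. Let $\lambda=1/(2\sqrt D)$, and let $W_v=(1-\lambda)^j$, where $j$ neighbors of $v$ have been colored in this phase. Let $W$ be the sum of $W_v$ over the heavy vertices.

Apply Lemma~\ref{lem:is} to the remaining graph with the following weights. The weight $w_u$ is $\lambda$ times the sum of $W_v$ over the heavy neighbors $v$ of $u$. The weight $w_{uu'}$ is $\lambda^2$ times the sum of $W_v$ over the heavy common neighbors of $u$ and $u'$. Give $I$ a new color and remove it. Since $(1-\lambda)^j\le1-\lambda j+\lambda^2\binom j2$, the potential $W$ decreases by at least
$$\sum_{v\text{ heavy}}W_v\Big(\frac{\lambda p\deg(v)}2-\frac{\lambda^2p\deg(v)^2}{2\sqrt D}\Big)\ge\frac{\lambda pD}8\,W.$$
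After $\lceil32/p\rceil$ repetitions, $W\le he^{-4\lambda D}$. Every $W_v$ is at least $e^{-2\lambda D}$, so at most $he^{-\sqrt D}$ vertices are still heavy. We discard them, which ends the phase.

Run phases for $D=d,d/2,\dots$ as long as $D\ge d^{1/3}$, and color the remaining graph by (T1) with $O(d^{2/3})$ new colors. The phases use $\sum_DO(D/\log D)=O(d/\log d)$ colors, each computed in $O(d^8)$ rounds. They discard at most $h\exp(-d^{1/6})\log_2d\le h/d$ vertices.\qed
\end{proof}

\subsection{Reducing the Degree}
\begin{lemma}\label{lem:split}
Let $H$ be a subgraph of $G$ with $h$ vertices. In $O(d\log\Delta)$ rounds one can discard $O(h\log^3\Delta/d)$ vertices and partition the rest into $O(\Delta/d)$ parts, each inducing maximum degree at most $d$ in $H$.
\end{lemma}
\begin{proof}
Let $\eta=1/\log_2\Delta$. Suppose the current parts induce degrees at most $D>d$, and ignore the edges between parts. Weight each pair of vertices by its number of common neighbors. The total weight is at most $hD^2/2$. Applying (T2) with $C=2$ and $\delta=1/d$ gives signs $\sigma_u$ with
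$$\sum_v\Big(\sum_{u\in N(v)}\sigma_u\Big)^2\le hD+hD^2/d\le2hD^2/d.$$
Discard the vertices whose inner sum exceeds $\eta D$ in absolute value. There are at most $2h/(d\eta^2)$ of them. Split each part by sign, which reduces the degree bound to $(1+\eta)D/2$.

Starting from $D=\Delta$, the bound first drops to at most $d$ after $j\le\log_2\Delta$ steps. It is then still above $d/2$, so $2^j\le2(1+\eta)^j\Delta/d\le2e\Delta/d$.\qed
\end{proof}

\subsection{A Deterministic $1/2$-Approximation Algorithm}
Algorithm~\ref{alg} builds a schedule with $O(\Delta/\log\Delta)$ colors and runs the greedy rule of~\cite{CLS} on it. The schedule has two kinds of monochromatic edges. Those in triangles are paid for by the decrease in $\mathit{OPT}$. Those between uncolored vertices are paid for by an induced matching that is cut in advance.

\begin{algorithm}
\caption{Triangle-Aware Greedy Max-Cut}\label{alg}
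\begin{algorithmic}[1]
\State $U\gets$ the non-isolated vertices; $\mathcal T\gets\emptyset$
\For{$80$ passes}
\State split $G[U]-E(\mathcal T)$ by Lemma~\ref{lem:split}; let $H$ consist of the parts and their internal edges
\State add to $\mathcal T$ a maximal family of edge-disjoint triangles of $H$
\State apply Lemma~\ref{lem:col} to $H-E(\mathcal T)$
\State give each vertex just colored the color (pass, part, color), and remove it from $U$
\EndFor
\State give all of $U$ one new color
\State refine the colors by (T2) on the edges of $\mathcal T$, with $C=6$ and $\delta=1$
\State find an induced matching $M$ by (T3), and put the ends of each of its edges on opposite sides
\For{each color in turn}
\State each undecided vertex of this color joins a side holding at most half of its decided neighbors
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every unweighted graph of maximum degree at most $\Delta$, where $\Delta\ge2$, a $1/2$-approximation for Max-Cut can be computed deterministically in $O(\Delta/\log\Delta+\log^*n)$ rounds in the \LOCAL{} model.
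\end{theorem}
\begin{proof}
We first bound the size of the cut. Each pass shrinks $U$ by a factor of $O(\log^3\Delta/d)\le\Delta^{-1/20}$. At the end $|U|\le2m/\Delta^4$, so at most $m/\Delta^3$ edges lie inside $U$. Any other monochromatic edge belongs to a triangle of $\mathcal T$. After the refinement, at most $|\mathcal T|$ of these $3|\mathcal T|$ edges are monochromatic.

Say that two edges conflict if they share an endpoint or are joined by an edge. Each edge conflicts with fewer than $2\Delta^2$ others, so (T3) gives $|M|\ge m/(4\Delta^2)\ge m/\Delta^3$.

Since $M$ is induced, every bichromatic edge outside $M$ has an endpoint that decides strictly later than the other. Each vertex cuts at least half of the edges for which it is the later endpoint. The cut therefore has size at least
$$|M|+\tfrac12\big(m-|M|-|\mathcal T|-m/\Delta^3\big)\ge\tfrac12(m-|\mathcal T|).$$
Every cut misses an edge of each triangle, and the triangles of $\mathcal T$ are edge-disjoint. Hence $\mathit{OPT}\le m-|\mathcal T|$, which proves the ratio.

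For the running time, the triangles can be chosen greedily in $O(d^4)$ rounds by going through a coloring of $H^2$. Each pass thus takes $O(d^9)=O(\Delta^{0.9})$ rounds, and $M$ takes $O(\log^2\Delta)$ rounds. The last loop has $O(\Delta/d)\cdot O(d/\log d)=O(\Delta/\log\Delta)$ iterations.\qed
\end{proof}

Combining our two theorems with the known bounds, we obtain the full tradeoff for small degrees.

\begin{corollary}
For $2\le\Delta\le\ln\ln n$ and $0\le\eps\le1/4$, the deterministic \LOCAL{} complexity of $(1/2-\eps)$-approximating Max-Cut on unweighted $n$-vertex graphs of maximum degree at most $\Delta$ is
$$\Theta\big(\min\{1/\eps,\ \Delta/\log\Delta\}+\log^*n\big),$$
where $1/0=\infty$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, and from (T2) with $C=2$ and $\delta=2\eps$. By Theorem~\ref{thm:lower}, every algorithm has $T+1\ge\min\{1/(1000\eps),c\Delta/\ln\Delta\}$. Finally, any constant ratio requires $\Omega(\log^*n)$ rounds already on bipartite $2$-regular graphs~\cite[Theorem 2.2]{BE}.\qed
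\end{proof}

\end{document}
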